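# Truth-tracking without a Noise Model: When Does Ballot Size Matter?

Claude

*Autonomous unpublished manuscript*

## Abstract

Approval ballots have been proposed as a way to answer a single question without knowing who is reliable and without asking voters to predict each other. This proposal was justified under parametric noise models. We remove that assumption. Voters receive independent signals from arbitrary, unequal and unknown sources, and all turn their beliefs into ballots in the same neutral way. We only require that any two of the $m$ alternatives be at average squared Hellinger distance at least $\delta$.

We first show that every aggregation rule is essentially matched by one that weights ballots by their size. We then prove that suitably randomized sincere ballots always reveal the ground truth. For error probability $\eta\le 1/(8m)$, the optimal number of sincere voters is $\Theta(\min\{m,\ln(m/\delta)\}\,\delta^{-3/2}\ln(1/\eta))$. Every ballot size is needed, but unequal weights do not help. When the sources are neutral, weights reduce the optimal exponent of $1/\delta$ from $3/2$ to exactly $1+\frac1{2m-2}$. Size-decreasing weights attain this exponent for each fixed $m$, but can lose a polynomial factor when $m$ grows.

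## 1 Introduction

In epistemic social choice, a vote is held to discover which alternative is correct. The task is hardest when only one question is asked, because no track record separates the experts from the other voters, and a large majority may favour a wrong answer. The best-known remedy, due to Prelec, Seung and McCoy (2017), asks each voter to predict the answers of the others.

Allouche, Lang and Yger (2022) suggested that approval ballots could replace these predictions, since the number of approved alternatives says something about the voter's confidence. They showed that for several Mallows-type noise models the maximum likelihood rule is *size-decreasing*: it gives larger weights to smaller ballots. On a single question, however, the noise model is as unknown as the voters' reliabilities. This leaves two questions. *Can approval ballots reveal the truth when nothing is known about the noise? If so, how much is gained by looking at their size?*

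We answer both. Each voter has her own source of information, unknown to the designer. Her ballot depends only on how likely her evidence is under each alternative, and it is *sincere* if it consists of the alternatives that this evidence supports best. The number $\delta$ measures the average information per voter. We call a source *neutral* if it treats all alternatives alike, as the models of Allouche et al. do. Put
$$\Lambda=\min\{m-1,\ \ln(m/\delta)\}.$$
The table gives the optimal number of voters for small $\delta$ and error probability $\eta\le1/(8m)$, divided by $\ln(1/\eta)$. The symbol $\tilde\Theta$ hides factors polynomial in $\Lambda$, which are constants for fixed $m$.

| Sources | Ballots and rule | Number of voters |
|---|---|---|
| arbitrary | all signals and sources observed (benchmark) | $\Theta(\delta^{-1})$ |
| arbitrary | sincere ballots, one size forbidden | no number suffices |
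| arbitrary | sincere ballots, best rule or unweighted rule | $\Theta(\Lambda\delta^{-3/2})$ |
| arbitrary | any ballots, any rule | $\Omega(\delta^{-3/2})$ |
| neutral | any ballots, unweighted rule | $\tilde\Theta(\delta^{-3/2})$ |
| neutral | any ballots, at most $K\le m-1$ distinct size weights | $\tilde\Theta(\delta^{-1-1/(2K)})$ |
| neutral | any ballots, best rule | $\tilde\Theta(\delta^{-1-1/(2m-2)})$ |

All our upper bounds use sincere ballots. For fixed $m$ and $\eta$, the table can also be read in terms of the total information $n\delta$ of $n$ voters, which is an effective number of experts. An observer of all signals needs a constant number of experts. Unweighted approval voting needs order $n^{1/3}$. Under neutral noise, size-decreasing weights need only order $n^{1/(2m-1)}$, and no rule does better.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 reduces arbitrary rules to size approval rules. Section 5 treats arbitrary noise, Section 6 treats neutral noise, and Section 7 discusses the scope of the results.

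## 2 Related Work

**Epistemic social choice.** The maximum likelihood view of voting goes back to Condorcet (see Young 1988). Nitzan and Paroush (1982) found the optimal weights when competences are known. Procaccia and Shah (2015) and Caragiannis and Micha (2017) study approval ballots under specific noise models. Size approval rules were introduced by Alcalde-Unzu and Vorsatz (2009).

Another line of work starts from private signals (Austen-Smith and Banks 1996; Barelli, Bhattacharya and Siga 2022). The closest paper to ours is by Chierichetti and Kleinberg (2014). Their voters share a *known* source, from which a randomized strategy is computed. With two signals whose probabilities differ by at least $\epsilon$ across alternatives, they show that plurality needs $\Theta(m^3\epsilon^{-2}\ln(1/\eta))$ voters. The idea of randomizing votes according to a proper scoring rule appears in their paper. Section 5.1 applies it to the logarithmic score, so that one strategy serves all sources at once.

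**Crowdsourcing.** Prelec et al. (2017) show that posterior beliefs do not determine the truth when the prior is unknown. Their method and its successors (Schoenebeck and Tao 2021; Chen, Mueller-Frank and Pai 2021) elicit beliefs about other voters. We avoid this impossibility by basing ballots on likelihoods, that is, on posteriors with the prior divided out. Shah, Zhou and Peres (2015) design payments that elicit approval ballots, including threshold ballots.

**Hypothesis testing.** Tests between convex sets of distributions go back to Le Cam (1973). The saddle-point argument in Theorem 1 is the one used by Goldenshluger, Juditsky and Nemirovski (2015). We add symmetry and monotonicity arguments that turn their test into a size approval rule. For two known distributions, Pensia, Jog and Loh (2022) show that geometrically spaced likelihood-ratio thresholds preserve the Hellinger distance up to a logarithmic factor. Lemma 6 and our geometric weights are in the same spirit. The polynomial losses found here arise because the sources are unknown.

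## 3 Framework

There are $n$ voters and a set $\mathcal X$ of $m\ge2$ alternatives, one of which is the ground truth $a^*$.

**Definition 1 (Source).** A *source* is a family $P=(P_a)_{a\in\mathcal X}$ of distributions on a finite set of signals. The signal has law $P_a$ when $a^*=a$. The *belief* induced by a signal $s$ is the vector $p$ with $p_a=P_a(s)/\sum_cP_c(s)$. Let
$$H_{ab}(P)=\tfrac12\sum_s\Big(\sqrt{P_a(s)}-\sqrt{P_b(s)}\Big)^2 .$$
The source is *$\delta$-informative* if $H_{ab}(P)\ge\delta$ for all $a\ne b$.

Thus $p$ is the posterior under a uniform prior. Let $\mu$ be the law of $p$ when $a^*$ is uniform. Given $a^*=a$, the belief $p$ has probability $m\,p_a\,\mu(p)$. The source is *neutral* if $\mu$ is invariant under permutations of $\mathcal X$. The *blank* source has a single signal.

A *mixture* $\sum_j\theta_jP^j$ draws $j$ with probability $\theta_j$, independently of $a^*$, and reveals $j$ together with a signal from $P^j$. Both $\mu$ and $H_{ab}$ are linear under mixtures.

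A *crowd* is a list of sources $P^1,\dots,P^n$ whose signals are independent given $a^*$. It is *$\delta$-informed* if the mixture $\bar P=\frac1n\sum_iP^i$ is $\delta$-informative. Most voters may know nothing, and different voters may know about different pairs of alternatives. By the standard Hellinger bounds, an observer who knows all sources and signals needs $\Theta(\delta^{-1}\ln(1/\eta))$ voters in the worst case when $\eta\le1/(8m)$.

**Definition 2 (Protocol).** A *strategy* $\sigma$ maps each belief $p$ to a random ballot $A\subseteq\mathcal X$, and commutes with permutations of $\mathcal X$. It is *sincere* if $a\in A$ and $p_b>p_a$ always imply $b\in A$. A *protocol* consists of a strategy, used independently by all voters, and an arbitrary, possibly randomized, rule mapping the $n$ ballots to an alternative. Its *error* on a crowd is the largest probability, over the choice of $a^*$, that it does not output $a^*$.

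A protocol may depend on $m,n,\delta,\eta$, but not on the crowd. The ballots $\emptyset$ and $\mathcal X$ are abstentions. A ballot *separates* two alternatives if it contains exactly one of them.

**Definition 3 (Size Approval Rule).** Given real weights $w=(w_1,\dots,w_{m-1})$, with $w_0=w_m=0$, the *size approval rule* selects an alternative $a$ maximizing $\sum_{i:a\in A_i}w_{|A_i|}$, breaking ties uniformly. It is *size-decreasing* if $w_1>\dots>w_{m-1}$. Equal positive weights give the *standard approval rule* (SAV).

**Example 1.** For $0<x\le1$, let $\theta/(1-\theta)=e^{x/2}$. The *Condorcet source* $W^x$ emits a set that contains $a^*$ with probability $\theta$ and each other alternative with probability $1-\theta$, independently. It is neutral, and all its likelihood ratios lie in $[e^{-x},e^x]$. Moreover
$$H_{ab}(W^x)=1-4\theta(1-\theta)=\tanh^2(x/4)\ge x^2/25 .$$

Throughout, $0<\delta\le1/4$ and $0<\eta\le1/8$. In lower bounds we assume $\delta\le10^{-4}$. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

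## 4 Arbitrary Rules and Size Approval Rules

Fix a strategy $\sigma$ and weights $w$. For $a\ne b$, define
$$\varphi_{ab}(A)=w_{|A|}\big(\mathbf 1\{a\in A\}-\mathbf 1\{b\in A\}\big),\qquad G_{ab}(p)=\mathbb E_{A\sim\sigma(p)}\big[1-e^{-\varphi_{ab}(A)}\big].$$
The *gain* $g_{ab}(P)$ of a source is the expectation of $G_{ab}(p)$ when $a^*=a$. It is linear under mixtures.

If $a^*=a$, Markov's inequality shows that $b$ scores at least as much as $a$ with probability at most $\prod_i(1-g_{ab}(P^i))$. By the AM–GM inequality and a union bound, the size approval rule satisfies
$$\text{error}\ \le\ (m-1)\Big(1-\min_{a\ne b}g_{ab}(\bar P)\Big)^n. \tag{1}$$
The next theorem is a converse: whenever any rule works, some size weights have a large gain.

**Theorem 1.** *Let $\mathcal C$ be a nonempty class of sources closed under mixtures and under permutations of $\mathcal X$. Suppose that a protocol $(\sigma,f)$ has error at most $\eta$ whenever its $n$ voters share a source in $\mathcal C$. Then there are weights $w$ such that*
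$$g_{ab}(P)\ \ge\ h:=1-(4\eta)^{1/(2n)}>0\qquad\text{for all }P\in\mathcal C,\ a\ne b .$$
*If $f$ is itself a size approval rule with weights $u$, one can take $w_k=\chi(u_k)$ for an odd nondecreasing function $\chi$.*

*Proof.* Fix $a\ne b$. Let $\mathcal Q_a$ be the closure of the set of laws of one ballot when $a^*=a$ and $P\in\mathcal C$. Define $\mathcal Q_b$ likewise. Both sets are compact and convex.

Take $Q\in\mathcal Q_a$ and $Q'\in\mathcal Q_b$. The event $\{f=a\}$ has probability at least $1-\eta$ under $Q^{\otimes n}$ and at most $\eta$ under $Q'^{\otimes n}$. The affinity $\sum\sqrt{QQ'}$ is multiplicative over products and does not decrease under processing. Hence
$$\Big(\sum_A\sqrt{Q(A)Q'(A)}\Big)^n\le2\sqrt{\eta(1-\eta)}<(1-h)^n .$$
For $\varphi:2^{\mathcal X}\to\mathbb R$, consider $\mathbb E_Qe^{-\varphi}+\mathbb E_{Q'}e^{\varphi}$. Its infimum over $\varphi$ is $2\sum\sqrt{QQ'}$. It is continuous, convex in $\varphi$, and linear in $(Q,Q')$ on a compact convex set. The minimax theorem (Sion 1958) therefore lets us exchange the infimum and the maximum, so some $\varphi$ satisfies
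$$F(\varphi):=\max_{Q\in\mathcal Q_a}\mathbb E_Qe^{-\varphi}+\max_{Q'\in\mathcal Q_b}\mathbb E_{Q'}e^{\varphi}\le2(1-h).$$

The function $F$ is convex. It is unchanged if we permute the alternatives other than $a,b$. It is also unchanged if we swap $a$ and $b$ and negate $\varphi$. Averaging over the finite group generated by these operations, we may assume that $\varphi$ is invariant under them.

Invariance under the permutations means that $\varphi(A)$ depends only on $|A|$ and $A\cap\{a,b\}$. Invariance under the signed swap then gives $\varphi=\varphi_{ab}$ for some weights $w$. The two terms of $F$ are now equal, so $g_{ab}\ge h$ on $\mathcal C$. By symmetry the same weights serve every pair.

For the last claim, let $Y=u_{|A|}(\mathbf 1\{a\in A\}-\mathbf 1\{b\in A\})$. Decide between $a$ and $b$ by the sign of $\sum_iY_i$, tossing a coin at zero. This test errs with probability at most that of $f$, and it is monotone in each $Y_i$.

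Redefine $\mathcal Q_a$ as the closure of the set of laws on $\{0,\pm u_1,\dots,\pm u_{m-1}\}$ that stochastically dominate the law of $Y$ for $a^*=a$ and some $P\in\mathcal C$. Let $\mathcal Q_b$ be its mirror image. The test has error at most $\eta$ on these convex sets, so the argument above gives $\chi$ with $F(\chi)\le2(1-h)$.

Replace $\chi(y)$ by the nondecreasing function $\min_{y'\ge y}\chi(y')$. The second term of $F$ does not increase, because $\chi$ has not increased. Neither does the first, because $\mathcal Q_a$ is closed under moving mass upwards. Finally replace $\chi(y)$ by $(\chi(y)-\chi(-y))/2$, and conclude as before. ∎

**Interpretation.** By (1), the size approval rule given by Theorem 1 has error at most $2(m-1)\sqrt\eta$ on every crowd with $\bar P\in\mathcal C$. So nothing essential is lost by restricting attention to size approval rules, even without a noise model.

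The theorem also yields all our lower bounds. Write $\kappa=h/\delta$. Since $1-h\ge e^{-2h}$ for $h\le1/2$,
$$h\le\tfrac12\quad\Longrightarrow\quad n\ \ge\ \frac{\ln(1/(4\eta))}{4\kappa\delta}. \tag{2}$$
It will therefore suffice to bound $\kappa$ from above. We use two elementary facts.

**Lemma 2.**

*(a) $G_{ab}(p)\le\mathbb E\varphi_{ab}$. If $p_a=p_b$, then $G_{ab}(p)\le-\frac12\mathbb E\varphi_{ab}^2\le0$.*

*(b) If $\alpha,\beta>0$ and $|\ln(\alpha/\beta)|\le x$, then for all real $y$,*
$$\alpha(1-e^{-y})+\beta(1-e^{y})\le x(\alpha+\beta)\,|y|\,\mathbf 1\{|y|<x\}.$$

*Proof.* (a) The first claim follows from $1-e^{-y}\le y$. If $p_a=p_b$, then $\varphi_{ab}$ has a symmetric law, so $G_{ab}(p)=-\mathbb E[\cosh\varphi_{ab}-1]$.

(b) By symmetry assume $y\ge0$. The left side equals $(1-e^{-y})(\alpha-\beta e^y)$. It is nonpositive if $y\ge x$, and it is always at most $y\max\{\alpha-\beta,0\}\le yx\alpha$. ∎

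Let $\omega(x)$ be the largest $|w_k|$ that is smaller than $x$, where $0\le k\le m$. Applying Lemma 2(b) to each signal in $g_{ab}(W^x)+g_{ba}(W^x)=2g_{ab}(W^x)$ gives
$$g_{ab}(W^x)\le x\,\omega(x). \tag{3}$$

## 5 Arbitrary Noise

### 5.1 A Jury Theorem without a Competence Assumption

A sincere voter only has to choose where to cut her ranking. We let her cut at a position with a probability that reflects the drop in likelihood there.

Fix a floor $t\ge0$ and a scale $L>0$. Number the alternatives so that $p_1\ge\dots\ge p_m$, and put $\ell_k=\max\{\sqrt{p_k},t\}$. A voter is *$(t,L)$-proportional* if, for $1\le k\le m-1$, she approves her top $k$ alternatives with a probability $q_k$ satisfying
$$1-\frac{\ell_{k+1}}{\ell_k}\ \le\ Lq_k\ \le\ \ln\frac{\ell_k}{\ell_{k+1}}, \tag{4}$$
and abstains otherwise. We read $0/0$ as $1$. Such a voter is sincere and never cuts inside a tie.

**Example 2.** The *gap strategy* has equality on the left of (4). The left sides sum to at most $\min\{m-1,\ln(1/t)\}$, so we may take $(t,L)=(\delta/m,\Lambda)$. We may also take $(t,L)=(0,m-1)$, which depends on neither $\delta$ nor $n$.

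**Example 3.** The *threshold strategy* draws $\tau$ with $\ln\tau$ uniform on $[2\ln t,0]$ and approves $\{a:p_a\ge\tau\}$. It has equality on the right of (4), with $L=\ln(1/t)$. This ballot maximizes the expectation under $p$ of the payment $\mathbf 1\{a^*\in A\}-\tau|A|$. So the randomization can be left to the designer, who gives each voter her own price per approval.

**Theorem 3.** *If all voters are $(t,L)$-proportional with $t\le\delta/m$, then on every $\delta$-informed crowd SAV has error at most*
$$(m-1)\exp\Big(-\frac{n\,\delta^{3/2}}{27L}\Big).$$
*Different voters may use different probabilities satisfying (4).*

*Proof.* Give all sizes $1,\dots,m-1$ the weight $\ln(1+z)$, where $z=\sqrt\delta/4$. A signal of $\bar P$ includes the voter's identity, so we may regard $p$ and $G_{ab}$ as functions of that signal, and (1) still applies.

Fix $a\ne b$, and write $u=\ell_a$ and $v=\ell_b$. Let $q$ be the probability that the ballot separates $a$ and $b$. Sum (4) over the positions between them, using $\sum(1-\rho_k)\ge1-\prod\rho_k$ for $\rho_k\in[0,1]$.

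- If $u>v$, then $p_a=u^2$, $Lq\ge1-v/u$, and $G_{ab}=qz/(1+z)$.
- If $u<v$, then $p_a\le u^2$, $Lq\le\ln(v/u)\le v/u-1$, and $G_{ab}=-qz$.

In both cases, and trivially when $u=v$ or $u=0$,
$$L\,\frac{1+z}{z}\,p_aG_{ab}\ \ge\ u(u-v)-z\,u\,|u-v|. \tag{5}$$

For a function $\psi$ of the signal, let $\langle\psi\rangle=\sum_s\big(\sum_c\bar P_c(s)\big)\psi(s)$. Then
$$\langle1\rangle=m,\qquad\langle p_a\rangle=1,\qquad\langle p_aG_{ab}\rangle=g_{ab}(\bar P),\qquad\langle(\sqrt{p_a}-\sqrt{p_b})^2\rangle\ge2\delta .$$
As $mt^2\le\delta/8$, both $\langle u^2\rangle$ and $\langle v^2\rangle$ lie in $[1,1+\delta/8]$.

Put $D=\langle(u-v)^2\rangle$. The functions $u-v$ and $\sqrt{p_a}-\sqrt{p_b}$ differ by at most $t$, so $\sqrt D\ge\sqrt{2\delta}-\sqrt{\delta/8}\ge\sqrt\delta$. Hence
$$\langle u(u-v)\rangle=\frac{D+\langle u^2\rangle-\langle v^2\rangle}2\ge\frac{7D}{16}.$$
By Cauchy–Schwarz, $z\langle u|u-v|\rangle\le z\sqrt{33D/32}\le0.26D$. The right side of (5) therefore sums to at least $D/6\ge\delta/6$. Since $z/(1+z)\ge2\sqrt\delta/9$, we get $g_{ab}(\bar P)\ge\delta^{3/2}/(27L)$. Apply (1). ∎

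**Example 4.** Let $\mathcal X=\{a,b\}$, with two signals, $P_a=(0.9,0.1)$ and $P_b=(0.6,0.4)$. When $b$ is true, about 60% of a large crowd favours $a$, so majority voting fails. Under the gap strategy with $(t,L)=(0,1)$, the expected approval rates of $(a,b)$ are about $(0.165,0.05)$ when $a$ is true and $(0.11,0.20)$ when $b$ is true.

Allouche et al. identify overconfidence as a threat to their approach. In the following sense, it costs only a constant factor.

**Corollary 4.** *Suppose that voter $i$ holds the distorted belief $\tilde p\propto p^{\gamma_i}$, where $\gamma_i\in[1/\Gamma,\Gamma]$ is unknown. Let her approve her top $k$ alternatives with probability*
$$\frac1{m-1}\min\Big\{1,\ \frac1{2\Gamma}\ln\frac{\tilde p_k}{\tilde p_{k+1}}\Big\},$$
*and abstain otherwise. On every $\delta$-informed crowd, SAV has error at most $(m-1)\exp\big(-n\delta^{3/2}/(27\Gamma^3(m-1))\big)$.*

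*Proof.* With $y=\frac12\ln(p_k/p_{k+1})$, this probability equals $\frac{\gamma_i}{\Gamma}\cdot\frac{\min\{\Gamma/\gamma_i,\,y\}}{m-1}$. The minimum lies in $[1-e^{-y},y]$. So the voter behaves like a $(0,m-1)$-proportional voter whose source mixes $P^i$, with weight $\gamma_i/\Gamma\ge\Gamma^{-2}$, and the blank source. Apply Theorem 3 with $\delta/\Gamma^2$. ∎

### 5.2 Optimality of the Standard Approval Rule

Theorem 3 and Example 2 show that $O(\Lambda\delta^{-3/2}\ln(m/\eta))$ voters suffice. For $\eta\le1/(8m)$, the next theorem matches this bound among sincere protocols, in all three parameters. It also shows that insincere ballots cannot improve the exponent.

**Theorem 5.** *Suppose that a protocol with $n$ voters has error at most $\eta$ on all $\delta$-informed crowds.*

*(i) We have $n=\Omega(\delta^{-3/2}\ln(1/\eta))$. If some size $1\le k\le m-1$ is never cast, then $n=\Omega(m^{-1}\delta^{-2}\ln(1/\eta))$.*

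*(ii) If the strategy is sincere, then $n=\Omega(\Lambda\delta^{-3/2}\ln(1/\eta))$. Moreover, it casts every size $1,\dots,m-1$, and it is not deterministic if $m\ge3$.*

*Proof.* Take $w$ from Theorem 1, applied to the class of all $\delta$-informative sources. We may set $w_k=0$ for any size that is never cast.

Let $Z^{ab}$ be the source that reveals $a^*$, except that $a$ and $b$ produce the same signal. It has distance $1$ on every pair other than $\{a,b\}$, and $g_{ab}(Z^{ab})\le0$ by Lemma 2(a). If $H_{ab}(P)\ge2\delta$, mix $P$ with $Z^{ab}$, giving $P$ the weight $\delta/H_{ab}(P)\le1/2$. The mixture is $\delta$-informative, so
$$H_{ab}(P)\ge2\delta\quad\Longrightarrow\quad g_{ab}(P)\ge\kappa H_{ab}(P)>0. \tag{6}$$
We will also use that the distributions $(\frac13,\frac23)$ and $(\frac23,\frac13)$ are at squared Hellinger distance $1-\frac{2\sqrt2}3>\frac1{18}$.

*Step 1: many alternatives.* Let $r=\lfloor1/(6\sqrt\delta)\rfloor$ and suppose $m>r$. Choose alternatives $a_0,\dots,a_r$ and a source with signals $0,1$ such that $P_{a_j}(1)=\frac13+\frac j{3r}$. The squared Hellinger distance is at least half the squared total variation distance. Consecutive alternatives are thus at distance at least $1/(18r^2)\ge2\delta$.

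Write $\varphi_j=\varphi_{a_ja_{j-1}}$, and let $\mathbb E_s$ denote expectation over the ballot given the signal $s$. By (6), $g_{a_ja_{j-1}}+g_{a_{j-1}a_j}>0$, that is,
$$\sum_{s}\mathbb E_s\Big[\big(P_{a_j}(s)-P_{a_{j-1}}(s)\big)\sinh\varphi_j-\big(P_{a_j}(s)+P_{a_{j-1}}(s)\big)(\cosh\varphi_j-1)\Big]>0 .$$
The first coefficient is $\pm1/(3r)$, with a sign depending only on $s$. The second is at least $2/3$.

Let $\varphi=\varphi_{a_ra_0}$. Since $\sinh\varphi_{ab}(A)=\sinh(w_{|A|})(\mathbf 1\{a\in A\}-\mathbf 1\{b\in A\})$, we have $\sum_j\sinh\varphi_j=\sinh\varphi$. A ballot separating $a_0$ from $a_r$ separates some consecutive pair, so $\sum_j(\cosh\varphi_j-1)\ge\cosh\varphi-1$. Sum over $j$, put $\bar{\mathbb E}=(\mathbb E_0+\mathbb E_1)/2$, and use $|\sinh y|\le|y|+\cosh y-1$:
$$0<\bar{\mathbb E}\Big[\frac{|\sinh\varphi|}{3r}-\frac23(\cosh\varphi-1)\Big]\le\bar{\mathbb E}\Big[\frac{|\varphi|}{3r}-\frac{\varphi^2}6\Big].$$
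By Jensen's inequality, $\bar{\mathbb E}|\varphi|\le2/r$. Now (6) and Lemma 2(a) give $\kappa/18\le g_{a_ra_0}(P)\le\frac43\bar{\mathbb E}|\varphi|$. Hence $\kappa\le48/r\le576\sqrt\delta$.

*Step 2: a bound valid for every $m$.* For $\emptyset\ne C\subsetneq\mathcal X$, let $P^C$ be the binary source that emits $1$ with probability $2/3$ if $a^*\in C$, and with probability $1/3$ otherwise. Let $\lambda$ be the minimum of $g_{ab}(P^C)$ over all $C$, $a\in C$ and $b\notin C$. By (6), $\lambda\ge\kappa/18$.

For a minimizing triple $(C,a,b)$ and any source $P$, the mixture $18\delta P^C+\delta Z^{ab}+(1-19\delta)P$ is $\delta$-informative. Its gain is positive, so
$$g_{ab}(P)\ge-36\delta\lambda .$$
By symmetry this holds for all sources and all pairs.

Now fix any $C$ of size $k$, with $a\in C$ and $b\notin C$, and let $\mathbb E$ refer to the source $P^C$ with $a^*=a$. If $c$ and $c'$ are both in $C$ or both outside it, every belief of $P^C$ has $p_c=p_{c'}$. By Lemma 2(a), the mean of $\varphi_{cc'}^2$ under $a^*=c$ is at most $72\delta\lambda$. Likelihood ratios are at most $2$, so $\mathbb E\varphi_{cc'}^2\le144\delta\lambda$.

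Choose $m-2$ such pairs, forming one path through $C$ and one through its complement. Every ballot other than $\emptyset$, $\mathcal X$, $C$ and $\mathcal X\setminus C$ separates one of these pairs. Such ballots therefore contribute at most $144m\delta\lambda$ to $\mathbb E\varphi_{ab}^2$. By Cauchy–Schwarz,
$$\lambda\le\mathbb E\varphi_{ab}\le\max\{0,\,w_k,\,-w_{m-k}\}+12\sqrt{m\delta\lambda}.$$

Suppose $\lambda>576m\delta$. Then $\max\{w_k,-w_{m-k}\}>\lambda/2$ for all $1\le k\le m-1$. If some such $k$ had $|w_k|\le\lambda/2$, this inequality at $k$ and at $m-k$ would give both $w_{m-k}<0$ and $w_{m-k}>0$. So $|w_k|>\lambda/2$ for all these $k$, and in particular every size is cast. On the other hand, $W^{5\sqrt\delta}$ is $\delta$-informative, so by (3) some weight satisfies $0<|w_k|<5\sqrt\delta$. Hence $\lambda<10\sqrt\delta$.

We have shown that $\kappa\le18\max\{576m\delta,10\sqrt\delta\}$, and that $\kappa\le18\cdot576m\delta$ if some size is never cast. Using Step 1 for $m>r$ and Step 2 for $m\le r$ gives $\kappa\le1728\sqrt\delta$ in all cases. Thus $h\le1/2$, and (2) proves (i).

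*Step 3: with sincere ballots, all weights are small.* Assume from now on that the strategy is sincere. Fix $1\le k\le m-1$, alternatives $a\neq b$, and a set $C$ of $k-1$ other alternatives. Let $x=8\sqrt\delta$ and $\theta/(1-\theta)=e^x$. Define a source with three signals by
$$P_a=\Big(\frac\theta2,\frac{1-\theta}2,\frac12\Big),\qquad P_b=\Big(\frac{1-\theta}2,\frac\theta2,\frac12\Big),\qquad P_c=\Big(\frac12,\frac12,0\Big)\quad(c\in C),$$
and $P_c=(0,0,1)$ for the remaining alternatives. Then $H_{ab}\ge\frac14\tanh^2(x/2)\ge x^2/25\ge2\delta$, so $g_{ab}+g_{ba}>0$ by (6).

The third signal contributes at most $0$, by Lemma 2(a). By Lemma 2(b), one of the first two signals leads with positive probability to a ballot with $0<|\varphi_{ab}|<x$. At these signals, the only sincere ballots separating $a$ and $b$ are $C\cup\{a\}$ or $C\cup\{b\}$. So size $k$ is cast, and $|w_k|<8\sqrt\delta$.

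*Step 4: many cuts are needed at one belief.* Let $\mathcal X=\{a_0,\dots,a_{m-1}\}$ and $p^\circ_{a_i}\propto2^{-i}$. Put
$$d=\min\Big\{m-1,\ \Big\lceil\log_2\frac m{48\delta}\Big\rceil\Big\}\ \ge\ \Lambda/2 .$$
We claim that $G_{a_ja_{j+1}}(p^\circ)\ge\kappa/4$ for $0\le j<d$.

Write $a=a_j$ and $b=a_{j+1}$. For each permutation $\pi$ of $\mathcal X$ fixing $a$ and $b$, create a signal $s_\pi$ with
$$P_{\pi(a_i)}(s_\pi)=\frac{8\delta\,2^{j-i}}{(m-2)!}\qquad(0\le i<m).$$
These signals have total probability $8\delta$ under $a$ and $4\delta$ under $b$. Under any other alternative, their total probability is at most $16\delta2^j/(m-2)\le m/(3(m-2))\le1$. Add one signal that has probability $1-8\delta$ under $a$ and $b$, and $0$ otherwise. Add a last signal carrying all the remaining probability, which is $0$ under $a$.

This source has $H_{ab}=(8-\sqrt{32})\delta\ge2\delta$. The belief at $s_\pi$ is $p^\circ$ permuted by $\pi$, so it has the same value of $G_{ab}$ as $p^\circ$. By (6) and Lemma 2(a), $2\delta\kappa\le g_{ab}(P)\le8\delta\,G_{ab}(p^\circ)$. This proves the claim.

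Sum the claim over $j$, and use Lemma 2(a) and Step 3:
$$\frac{d\kappa}4\le\mathbb E_{A\sim\sigma(p^\circ)}\,\varphi_{a_0a_d}(A)\le8\sqrt\delta .$$
Thus $\kappa\le64\sqrt\delta/\Lambda$, and (2) gives the bound in (ii).

Finally, if $m\ge3$ then $d\ge2$. By the claim, two different consecutive pairs are each separated with positive probability at $p^\circ$. A sincere ballot separates at most one consecutive pair, so $\sigma(p^\circ)$ is random. ∎

**Interpretation.** With arbitrary noise, what matters is that voters can choose the size of their ballot. Sincere plurality or $k$-approval ballots with $m\ge3$ cannot track the truth, whatever the rule and the number of voters. Once all sizes are available, counting approvals is optimal among sincere protocols.

## 6 Neutral Noise

### 6.1 Optimal Weights

For a belief $p$ and a ballot $A$ of size $1\le k\le m-1$, put
$$U=\frac{(m-k)\,p(A)}{m-1},\qquad V=\frac{k\,(1-p(A))}{m-1},\qquad R(p,A)=U(1-e^{-w_k})+V(1-e^{w_k}).$$
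Abstentions have $R=0$. Let $v_a=\sqrt{p_a}-\frac1m\sum_c\sqrt{p_c}$ and $H(p)=\frac m{m-1}\sum_av_a^2$.

For a neutral source, neither $g_{ab}$ nor $H_{ab}$ depends on the pair. Averaging over all ordered pairs gives
$$g_{ab}(P)=\mathbb E_{p\sim\mu}\,\mathbb E_{A\sim\sigma(p)}R(p,A),\qquad H_{ab}(P)=\mathbb E_{p\sim\mu}H(p). \tag{7}$$

For positive weights, $R(p,A)$ is the expectation under $p$ of a simple payment: a reward if the ballot contains the truth and a fine otherwise, both depending only on its size. The *best-response strategy* casts a ballot maximizing $R(p,A)$, breaking ties uniformly. It is sincere, because for each size $R$ is strictly increasing in $p(A)$.

Sort $p_1\ge\dots\ge p_m$. Let $U_k,V_k$ be the values of $U,V$ for the top $k$ alternatives, and let
$$D_k=U_k-V_k=\frac{m(p_1+\dots+p_k)-k}{m-1},\qquad\Psi(p)=\max_{1\le k\le m-1}\frac{D_k^2}{U_k}.$$
The next lemma shows that some cut retains a logarithmic fraction of the information in a belief.

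**Lemma 6.** *$H(p)\le2\ln(em)\,\Psi(p)$.*

*Proof.* Fix $k$. Let $\alpha$ and $\beta$ be the means of $p$ on the top $k$ and the bottom $m-k$ alternatives. Let $\alpha'$ and $\beta'$ be the corresponding means of $\sqrt p$. Then $\sqrt\alpha\ge\alpha'$ and $\beta\le\sqrt{p_{k+1}}\,\beta'\le\sqrt\alpha\,\beta'$. With $S_k=v_1+\dots+v_k\ge0$, we get
$$\frac{\alpha-\beta}{\sqrt\alpha}\ge\alpha'-\beta'=\frac{mS_k}{k(m-k)} .$$
Therefore
$$\Psi(p)\ge\frac{k(m-k)}{m-1}\cdot\frac{(\alpha-\beta)^2}{\alpha}\ge\frac m{m-1}\cdot\frac{S_k^2}{\min\{k,m-k\}} .$$
If $v_i>0$, then $S_i\ge iv_i$, so $\frac m{m-1}v_i^2\le\Psi(p)/i$. If $v_i<0$, then $S_{i-1}\ge(m-i+1)|v_i|$, so $\frac m{m-1}v_i^2\le\Psi(p)/(m-i+1)$. Sum over $i$. ∎

**Theorem 7.** *Let $1\le K\le m-1$ and $\xi=\sqrt{\delta/(4\ln(em))}$. For $1\le k\le m-1$, define*
$$w_k=\ln\Big(1+\frac{\xi^{j/K}}{2K^2}\Big),\qquad\text{where }j\in\{1,\dots,K\}\text{ and }j\equiv k\pmod K .$$
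*Under the best-response strategy, on every $\delta$-informed crowd of neutral sources, this size approval rule has error at most*
$$(m-1)\exp\Big(-\frac{n\,\xi^{2+1/K}}{4K^3}\Big).$$

*Proof.* We show that for every belief $p$,
$$\max_AR(p,A)\ge\frac{\xi^{1/K}}{4K^3}\big(\Psi(p)-\xi^2\big). \tag{8}$$
Let $k$ attain $\Psi(p)$, and put $y=D_k/U_k\in[0,1]$. If $y<\xi$, then $\Psi(p)=y^2U_k\le\xi^2$, and abstaining gives (8).

Otherwise let $j$ be the least index in $\{1,\dots,K\}$ with $\xi^{j/K}\le y$. Then $z=\xi^{j/K}/(2K^2)$ satisfies
$$\frac{\xi^{1/K}y}{2K^2}\le z\le\frac y{2K^2}.$$
Choose a size $k'\in\{1,\dots,m-1\}$ with $k'\equiv j\pmod K$ and $|k'-k|<K$. The ratios $k'/k$ and $(m-k')/(m-k)$ both lie in $[1/K,K]$.

The sequence $D_0,\dots,D_m$ is concave and vanishes at both ends, so $D_{k'}\ge D_k/K$. Also $U_{k'}\le KU_k$. Indeed, if $k'>k$, the probability of the top set grows by a factor at most $k'/k$. If $k'<k$, only the factor $m-k$ grows.

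For the ballot $A$ made of the top $k'$ alternatives,
$$R(p,A)=\frac{zU_{k'}}{1+z}-zV_{k'}\ \ge\ zD_{k'}-z^2U_{k'}\ \ge\ \frac{zD_k}K-z^2KU_k\ \ge\ \frac{zD_k}{2K}\ \ge\ \frac{\xi^{1/K}\Psi(p)}{4K^3}.$$
This proves (8).

The mixture $\bar P$ is neutral, and Lemma 6 gives $\mathbb E_\mu\Psi\ge2\xi^2$. By (7) and (8), $g_{ab}(\bar P)\ge\xi^{2+1/K}/(4K^3)$. Apply (1). ∎

For $K=1$ the rule is SAV, and for $K=m-1$ it is size-decreasing. Taking $K=\min\{m-1,\lceil\ln(m/\delta)\rceil\}$ shows that
$$O\big(\Lambda^4\,\delta^{-1-1/(2m-2)}\ln(m/\eta)\big)$$
voters suffice. In particular, once $m\ge\ln(1/\delta)$, approval ballots come within a polylogarithmic factor of an observer who knows all sources and signals. The exponent in Theorem 7 is optimal for every $K$.

**Theorem 8.** *Suppose that a protocol with $n$ voters has error at most $\eta$ on all $\delta$-informed crowds of neutral sources. Then*
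$$n=\Omega\big(\delta^{-1-1/(2m-2)}\ln(1/\eta)\big).$$
*If its rule is a size approval rule with at most $K$ distinct nonzero weights, then $n=\Omega(\delta^{-1-1/(2K)}\ln(1/\eta))$.*

*Proof.* Apply Theorem 1 to the neutral $\delta$-informative sources. The resulting $|w_k|$ take at most $K$ nonzero values, where $K=m-1$ for an arbitrary rule.

For $5\sqrt\delta\le x\le1$, mix $W^x$ with the blank source, giving $W^x$ the weight $25\delta/x^2$. The mixture is neutral and $\delta$-informative, and the blank source has gain at most $0$. Hence
$$g_{ab}(W^x)\ge\kappa x^2/25. \tag{9}$$
Together with (3), this gives $\kappa x/25\le\omega(x)<x$. In particular $\kappa<25$.

Start from $x_0=1$, and set $x_{j+1}=\omega(x_j)$ as long as $x_j\ge5\sqrt\delta$. The numbers $x_1>x_2>\cdots$ are distinct nonzero values of $|w_k|$, so the process stops at some $j\le K$. Then
$$(\kappa/25)^K\le(\kappa/25)^j\le x_j<5\sqrt\delta .$$
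Thus $\kappa\le125\,\delta^{1/(2K)}$, so $h\le1/2$ and (2) applies. ∎

**Interpretation.** Evidence of strength $x$ is useful only if some weight lies below $x$, but not far below it. The unknown crowd may hold its information at any strength between about $\sqrt\delta$ and $1$. The $m-1$ ballot sizes supply $m-1$ weights with which to cover this range. The hard instances are mixtures of Condorcet sources, the noise model behind the best-performing rule in the experiments of Allouche et al.

**Example 5.** With six alternatives, as in two of their datasets, SAV needs order $\delta^{-3/2}$ voters in the worst case, whatever the strategy. The size-decreasing rule of Theorem 7 needs order $\delta^{-11/10}$, which is optimal.

### 6.2 Size-decreasing Rules with Many Alternatives

When $m$ is large, the weights chosen after Theorem 7 are periodic in the ballot size. For sincere voters, monotone weights cannot replace them.

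**Theorem 9.** *Let $m\le1/(9\delta)$. Suppose that a protocol as in Theorem 8 uses a sincere strategy and a size approval rule whose weights are nonincreasing on the sizes $1,\dots,m-1$. Then*
$$n=\Omega\Big(\delta^{-1}\min\big\{\sqrt m,\ (m\delta)^{-1/2}\big\}\ln(1/\eta)\Big).$$

*Proof.* Apply Theorem 1 to the neutral $\delta$-informative sources. By its last claim, we may assume $w_1\ge\dots\ge w_{m-1}$. A sincere ballot of size $k$ has $0\le V\le U\le1$, so
$$R\le(\sqrt U-\sqrt V)^2\le U\qquad\text{and}\qquad R\le w_k(U-V)\le\max\{w_k,0\}. \tag{10}$$

Let $x=3\sqrt{m\delta}\le1$. Consider the neutral source whose signal is an alternative, equal to $a^*$ with probability $\frac{1+x}{m+x}$ and to each other alternative with probability $\frac1{m+x}$. It has
$$H_{ab}=\frac{(\sqrt{1+x}-1)^2}{m+x}\ge\frac{x^2}{9m}=\delta .$$
A sincere ballot of size $1\le k\le m-1$ contains the signal. It therefore has $U/V=1+x/k\le e^x$ and
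$$R\le\frac{(\sqrt{k+x}-\sqrt k)^2}m\le\frac{9\delta}{4k}.$$
By (7), some such ballot has $R\ge h$. Its size $k_0$ satisfies $k_0\le9/(4\kappa)$, and $w_{k_0}<x$ by Lemma 2(b).

Now consider $W^1$, whose beliefs have all entries at most $e/m$. By (10), sincere ballots of size below $k_0$ have $R\le ek_0/m$, and the others have $R\le x$. By (7) and (9),
$$\frac\kappa{25}\le\max\Big\{\frac{9e}{4\kappa m},\ 3\sqrt{m\delta}\Big\}.$$
Hence $\kappa\le\max\{13/\sqrt m,\ 75\sqrt{m\delta}\}$, so $h\le1/2$ and (2) applies. ∎

For $m=\lceil\delta^{-1/2}\rceil$ and fixed $\eta$, size-decreasing rules thus need $\Omega(\delta^{-5/4})$ sincere voters. Periodic weights need only $\delta^{-1}$ times a polylogarithmic factor.

## 7 Conclusion

One sincere approval ballot per voter is enough to answer a single question, with no noise model, no competence assumption and no predictions about other voters. With arbitrary noise, every ballot size must be available, and the standard approval rule is then optimal among sincere protocols up to a constant factor. With neutral noise, weighting by size lowers the exponent of $1/\delta$ from $3/2$ to $1+\frac1{2m-2}$, and no rule lowers it further.

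These results assume that signals are independent given the truth, and that voters can separate their evidence from their prior. The lower bounds concern protocols in which all voters use one neutral strategy that depends only on their belief. The strategies are prescriptions, and we have not tested how closely human annotators follow them. Two quantitative gaps remain: a factor $\Lambda$ for insincere protocols under arbitrary noise, and a factor $\Lambda^4$ under neutral noise.
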